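# Exact Recovery of Typical Multidimensional Time Series with a Constant Fraction of Adversarially Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for Hankel tensor completion under non-random missingness, including the one for the LRTC-TIDT model of Shu, Li, Jin and Zhou, tolerate a missing fraction that vanishes as the rank grows. We show that this loss is caused by exceptional spectra. Consider a series of length $t$ on $n$ sensors, embedded with any window $k\le t$. Suppose that each spatial Fourier channel carries $r\le ck$ randomly located temporal frequencies, and put $\varepsilon=\log(k/r)/\log(kn)$. With probability at least $1-1/(kn)$, the unmodified convex model recovers every series with this spectrum from every mask that removes at most a fraction $c\varepsilon/\log(e/\varepsilon)$ of each window. The mask may depend on the series. No incoherence, frequency separation or random phases are assumed, and recovery is stable. In particular, a constant fraction may be missing whenever $r\le k^{0.99}$ and $n$ is polynomial in $k$. For $k=t$, the rate is optimal up to an absolute constant on some tensor formats, among all recovery methods. The main tool is a new $\ell_1$ uncertainty principle for random spectra that holds uniformly over all supports.

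## 1. Introduction

Entries of a time series rarely go missing independently. Outages remove whole segments, sensors stay dead, and saturation removes exactly the largest readings. In the last case the mask is a function of the signal. A theory of non-random missingness should therefore cover masks that are chosen after the signal.

Shu, Li, Jin and Zhou [1] proposed *Low-Rank Tensor Completion with Temporal Isometric Delay-embedding Transform* (LRTC-TIDT), which minimizes the tensor nuclear norm of a circular delay embedding. They proved exact recovery when each sensor loses a fraction less than
$$\frac{k}{2\mu r(r_s+1)t}\tag{1.1}$$
of its readings. Here $r$, $r_s$ and $\mu$ are the t-SVD rank, multi-rank sum and incoherence of the embedded tensor. Their experiments succeed at much higher missing rates.

A fraction that decays with the rank also appears in the guarantees for Fourier $\ell_1$ minimization [2], the convolution nuclear norm [3] and the Hankel nuclear norm [4]. Further deterministic results are given in [5, 6, 7]. In the worst case the decay is unavoidable: a Dirac comb with $r$ frequencies lives on a fraction $1/r$ of the time axis.

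Three lines of work avoid the worst case. The first randomizes the mask [8, 9], which abandons non-random missingness. The second randomizes the spectrum and the phases [10, 11]. Its $\ell_1$ guarantees estimate the probability of success for one mask at a time, and for $N$ entries they stop at a missing fraction of order $1/\log N$. The third shows that a function with random spectrum cannot concentrate on any small set [12, 13, 14]. This is uniform over masks, but it recovers the signal only when the spectrum is *known*. It does not control a convex program, whose competing solutions can use arbitrary frequencies, including a Dirac comb.

**Table 1.** Guarantees for convex programs under non-random masks.

| Result | Program | Signal | Mask may depend on signal | Missing fraction |
|---|---|---|---|---|
| [2] | Fourier $\ell_1$ | any $r$ frequencies | yes | $1/(2r)$ |
| [3] | convolution nuclear norm | incoherent, rank $r$ | yes | $O(1/r)$ |
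| [1] | LRTC-TIDT | incoherent, rank $r$ | yes | (1.1) |
| [10, 11] | Fourier $\ell_1$ | random spectrum and phases | one mask at a time | $O(1/\log N)$ |
| This work | LRTC-TIDT, any $k$ | random spectrum, any amplitudes | yes | $c\varepsilon/\log(e/\varepsilon)$ |

We randomize only the locations of the frequencies. Our contributions are as follows.

- We prove an $\ell_1$ uncertainty principle: with high probability, no function of small support has much of its Fourier $\ell_1$ norm on a random set of frequencies (Theorem 3.1).
- We deduce exact and stable recovery by LRTC-TIDT for all masks simultaneously, all window lengths, and ranks up to $ck$ (Theorems 4.4 and 4.5). The exact forecast horizon becomes proportional to $k$ for ranks up to $k^{0.99}$ (Proposition 4.6).
- We prove converses for $k=t$. They show that even the factor $\log(e/\varepsilon)$ cannot be removed in general (Theorem 4.7).

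Section 2 collects preliminaries. Section 3 develops the tools, Section 4 states the recovery theory, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation and the LRTC-TIDT Model

The letters $c,C,C_1$ denote positive absolute constants. Write $\mathbf e(y)=\exp(2\pi iy)$ and $\mathbb T=\mathbb R/\mathbb Z$. A finite abelian group $G$ carries its uniform probability measure $\mathsf m$, and its characters are $\chi_\xi$, $\xi\in\widehat G$. We put $\hat z(\xi)=\int z\bar\chi_\xi\,d\mathsf m$. Norms of functions on $G$ refer to $\mathsf m$, and norms of Fourier coefficients refer to counting measure. Thus $\|z\|_2=\|\hat z\|_2$ and $\|z\|_\infty\le\|\hat z\|_1$.

Let $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_p}$ index the $n=n_1\cdots n_p$ sensors. A time series is a real or complex function $\mathcal X$ on $\mathbb Z_t\times\Gamma$. Its *channels* are
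$$\mathcal X_l(\tau)=\frac1n\sum_{x\in\Gamma}\mathcal X(\tau,x)\overline{\chi_l(x)},\qquad l\in\widehat\Gamma .$$
For $1\le k\le t$, let $H(y)=[y(i+j)]_{i\in\mathbb Z_t,\,0\le j<k}$. The tensor nuclear norm of the embedding $\mathcal H_k$ of [1] is $\|\mathcal H_k(\mathcal X)\|_\circledast=k^{-1/2}\sum_l\|H(\mathcal X_l)\|_*$. We normalize it as
$$\Phi(\mathcal X)=t^{-1/2}\|\mathcal H_k(\mathcal X)\|_\circledast=(tk)^{-1/2}\sum_l\|H(\mathcal X_l)\|_* .$$
Given an observed set $\Omega\subset\mathbb Z_t\times\Gamma$, the noiseless and noisy models are
$$\min\Phi(\mathcal X)\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M),\tag{2.1}$$
$$\min\Phi(\mathcal X)\quad\text{s.t.}\quad\|\mathcal P_\Omega(\mathcal X-\mathcal Y)\|_F\le\delta.\tag{2.2}$$
Here $\mathcal P_\Omega$ sets unobserved entries to zero, and $\|\cdot\|_F$ is the unnormalized Frobenius norm.

### 2.2. Spectrum and Temporal Hankel Rank

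Let $\Xi=(\frac1t\mathbb Z/\mathbb Z)\times\widehat\Gamma$, and expand
$$\mathcal X(\tau,x)=\sum_{(\omega,l)\in\Xi}\widehat{\mathcal X}(\omega,l)\,\mathbf e(\omega\tau)\chi_l(x).$$
The *spectrum* $\operatorname{spec}\mathcal X$ is the support of $\widehat{\mathcal X}$. For $S\subset\Xi$, put $S_l=\{\omega:(\omega,l)\in S\}$. With the unit vectors $u_\omega=t^{-1/2}(\mathbf e(\omega i))_{i\in\mathbb Z_t}$ and $a_\omega=k^{-1/2}(\mathbf e(\omega j))_{0\le j<k}$, we have
$$H(\mathcal X_l)=\sqrt{tk}\sum_\omega\widehat{\mathcal X}(\omega,l)\,u_\omega a_\omega^{\mathsf T},\tag{2.3}$$
$$\sum_{\nu\in\frac1K\mathbb Z/\mathbb Z}a_\nu a_\nu^*=\frac Kk I\qquad(K\ge k).\tag{2.4}$$

By (2.3) and the Vandermonde determinant, $H(\mathcal X_l)$ has rank $\min(k,|(\operatorname{spec}\mathcal X)_l|)$. So for $r<k$, the complex series of temporal Hankel rank at most $r$ form a finite union of subspaces, one for each choice of $r$ frequencies per channel. For $k=t$, we have $\Phi(\mathcal X)=\|\widehat{\mathcal X}\|_1$.

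### 2.3. Completeness of Exponentials

We use one deep classical result.

**Theorem 2.1** (Beurling–Malliavin [15]; see [16] for this form). *Let $\Lambda\subset\mathbb R$ be locally finite. Suppose that every family of disjoint bounded intervals $J$ with $\#(\Lambda\cap J)\ge|J|$ satisfies*
$$\sum_J\frac{|J|^2}{1+\operatorname{dist}(0,J)^2}<\infty .$$
*Then $\{\mathbf e(\lambda y)\}_{\lambda\in\Lambda}$ is incomplete in $L^2$ of every interval of length greater than $1$.*

## 3. Methodology

### 3.1. An $\ell_1$ Uncertainty Principle

For weights $Y:\widehat G\to[0,\infty)$, write $Y(A)=\sum_{\xi\in A}Y(\xi)$.

**Theorem 3.1.** *Let $G$ be an abelian group of order $N\ge2$, and let $0<\alpha\le1/12$ and $\beta>0$. Let $Y$ be random weights such that $\mathbb E\,e^{\beta Y(A)}\le e^{|A|}$ for all $A\subset\widehat G$. Put*
$$\theta^2=\frac{1+\alpha\log(e/\alpha)\log N}{\beta}.$$
*With probability at least $1-1/N$, every $z:G\to\mathbb C$ and every $M\subset G$ with $\mathsf m(M)\le\alpha$ satisfy*
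$$\sum_\xi\sqrt{Y(\xi)}\,|\hat z(\xi)|\le C\theta\|\hat z\|_1+C\sqrt{Y(\widehat G)}\,\|z1_{M^c}\|_2 .$$

*Proof.* See Appendix A.

For example, let $S$ contain each frequency independently with probability $N^{-\varepsilon}$, and take $Y=1_S$ and $\beta=\varepsilon\log N$. Then every $z$ supported on a fraction $\alpha$ of $G$ has $\|\hat z1_S\|_1\le C\theta\|\hat z\|_1$. For small $\theta$, this is the null space property needed when $k=t$.

The proof is a compression argument. Naming $s$ arbitrary frequencies can take about $s\log N$ bits. We show that $O(s+s\alpha\log(e/\alpha)\log N)$ bits locate, approximately, the $s$ largest coefficients of a function of small support. The resulting sets are few enough for a union bound.

### 3.2. Leakage of a Short Window

When $k<t$, the vectors $a_\omega$ are not orthogonal. Clustered frequencies make them badly conditioned, and their span then leaks onto other frequencies. We bound this leakage without using a condition number.

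Fix $\gamma>0$ and a finite set $\Lambda\subset\mathbb T$. A dyadic arc $I=[i2^{-j},(i+1)2^{-j})$, $j\ge0$, is *heavy* if $\#(\Lambda\cap I)\ge\gamma k|I|$. Define
$$\Delta_\Lambda(\nu)=\sum_{I\text{ maximal heavy}}\frac{|I|^2}{|I|^2+\operatorname{dist}(\nu,I)^2}.$$

**Lemma 3.2.** *There is an absolute constant $\gamma\in(0,1/40]$ with the following property. For all $k$, all finite $\Lambda,\Lambda'\subset\mathbb T$ and all $\nu\in\mathbb T$, the orthogonal projection of $a_\nu$ onto $\operatorname{span}\{a_\omega:\omega\in\Lambda\cup\Lambda'\}$ has norm at most*
$$\frac1{12}+\sqrt{\frac{\Delta_\Lambda(\nu)+\Delta_{\Lambda'}(\nu)}{\gamma}} .$$

*Proof.* See Appendix B.

This value of $\gamma$ is fixed from now on.

### 3.3. Reduction to Windows

Let $G_k=\mathbb Z_{4k}\times\Gamma$, so that $\widehat G_k=(\frac1{4k}\mathbb Z/\mathbb Z)\times\widehat\Gamma$. To $S\subset\Xi$ we attach the weights
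$$Y_S(\nu,l)=\sum_{\omega\in S_l}|\langle a_\nu,a_\omega\rangle|^2+\gamma^{-1}\Delta_{S_l}(\nu),\qquad(\nu,l)\in\widehat G_k.\tag{3.1}$$
Let $\phi(u)=(1-|u-k+1|/k)_+$. The *windows* of a series $\mathcal Z$ are the functions on $G_k$ given by
$$z_j(u,x)=\phi(u)\,\mathcal Z(j+u,x),\qquad 0\le u<4k,\quad j\in\mathbb Z_t .$$
Writing $\operatorname{avg}_j$ for the average over $\mathbb Z_t$, put
$$W=\operatorname{avg}_j\|\hat z_j\|_1,\qquad D_S=\operatorname{avg}_j\sum_{\xi\in\widehat G_k}\sqrt{Y_S(\xi)}\,|\hat z_j(\xi)| .$$

**Lemma 3.3.** *If $\operatorname{spec}\mathcal M_0\subset S\cup S'$, then every $\mathcal Z$ satisfies*
$$\Phi(\mathcal M_0+\mathcal Z)\ge\Phi(\mathcal M_0)+\tfrac34W-6(D_S+D_{S'}).$$
*Moreover, $\frac1t\sum_\tau\max_x|\mathcal Z(\tau,x)|\le W$ and $\|\mathcal Z\|_F\le3t\sqrt{n/k}\,W$.*

*Proof.* See Appendix C.

## 4. Recovery Theory

### 4.1. Window Missing Rate

**Definition 4.1.** The *window missing rate* of $\Omega$ is
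$$\alpha_k(\Omega)=\max_{j\in\mathbb Z_t}\frac{\#\{(\tau,x)\notin\Omega:\ \tau\in\{j,\dots,j+k-1\}\}}{kn}.$$

If every sensor is observed at least a fraction $\rho(\Omega)$ of the time, as in [1], then $\alpha_k(\Omega)\le(1-\rho(\Omega))t/k$. A bound on $\alpha_k$ also allows completely dead sensors, and outages that recur in every window of an arbitrarily long series.

### 4.2. Random Spectra

**Definition 4.2.** A *random spectrum of intensity $r$* is a set $S=S^0\cup(-S^0)$, where $S^0\subset\Xi$ is random and
$$\mathbb P(A\subset S^0)\le(r/t)^{|A|}\qquad\text{for all }A\subset\Xi .$$

The symmetrization accommodates real data. One example is to choose $r$ uniformly random frequencies independently in each channel. Another is to include each frequency independently with probability at most $r/t$.

**Lemma 4.3.** *Every $S\subset\Xi$ satisfies $Y_S(\widehat G_k)\le C|S|$. If $S$ is a random spectrum of intensity $r\le e^{-8/\gamma}k$, then*
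$$\mathbb E\,e^{\beta Y_S(A)}\le e^{|A|}\quad\text{for all }A\subset\widehat G_k,\qquad\text{where }\beta=\frac{\gamma^2}{320}\log\frac kr .$$

*Proof.* See Appendix D.

### 4.3. Main Results

**Theorem 4.4** (Exact recovery). *There is an absolute constant $c>0$ with the following property. Let $1\le k\le t$ and $1/n\le r\le ck$. Let $S$ be a random spectrum of intensity $r$, and put*
$$\varepsilon=\frac{\log(k/r)}{\log(kn)}\in(0,1].$$
*With probability at least $1-1/(kn)$, the following holds simultaneously for all $\mathcal M$ and all $\Omega$. If $\operatorname{spec}\mathcal M\subset S$ and*
$$\alpha_k(\Omega)\le\frac{c\,\varepsilon}{\log(e/\varepsilon)},\tag{4.1}$$
*then $\mathcal M$ is the unique solution of (2.1).*

*Proof.* Take $S'=\emptyset$, $\mathcal R=0$ and $\delta=0$ in the next theorem. ∎

**Theorem 4.5** (Stable recovery). *In the setting of Theorem 4.4, with probability at least $1-1/(kn)$, the following holds for all $\Omega$ satisfying (4.1) and all $S'\subset\Xi$ with $|S'|\,\alpha_k(\Omega)\le c$. Let $\mathcal M=\mathcal M_0+\mathcal R$ with $\operatorname{spec}\mathcal M_0\subset S\cup S'$, and let $\|\mathcal P_\Omega(\mathcal M-\mathcal Y)\|_F\le\delta$. Then every solution $\mathcal M^\sharp$ of (2.2) satisfies*
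$$\frac1t\sum_\tau\max_x|\mathcal M^\sharp(\tau,x)-\mathcal M(\tau,x)|\le4\Phi(\mathcal R)+C\sqrt{\frac{|S|+|S'|}{tn}}\;\delta .$$
*If $\mathcal R=0$, then also $\|\mathcal M^\sharp-\mathcal M\|_F\le C\sqrt{(|S|+|S'|)t/k}\;\delta$.*

*Proof.* See Appendix D.

Suppose that $r\le k^{1-\eta}$ and $n\le k^b$. Then $\varepsilon\ge\eta/(1+b)$, so the admissible missing fraction is bounded below by a constant depending only on $\eta$ and $b$. It depends neither on the rank nor on $t/k$. Even for $r=ck$, it is of order $1/(\log(kn)\log\log(kn))$.

In the language of Section 2.2, all but a fraction $1/(kn)$ of the subspaces of rank-$r$ series are recovered in their entirety from every admissible mask. The set $S'$ allows some additional frequencies in arbitrary positions, such as a mean or seasonal harmonics.

When whole time slices are missing, no spatial randomness is needed and the dependence on $n$ disappears.

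**Proposition 4.6** (Missing segments and forecasting). *Let $\Lambda\subset\frac1t\mathbb Z/\mathbb Z$ be a univariate random spectrum of intensity $1\le r\le ck$, and put $\varepsilon=\log(k/r)/\log k$. With probability at least $1-1/k$, model (2.1) recovers every series*
$$\mathcal M(\tau,x)=\sum_{\omega\in\Lambda}A_\omega(x)\,\mathbf e(\omega\tau),$$
*with arbitrary spatial fields $A_\omega$, from every mask that deletes whole time slices and satisfies (4.1). In particular, forecasting is exact for every horizon $h\le ck\varepsilon/\log(e/\varepsilon)$.*

*Proof.* For such a mask, the complex version of (2.1) splits into one univariate problem per channel. Every channel has its spectrum in $\Lambda$, so the single event of Theorem 4.4 with $n=1$ covers all channels. Uniqueness among complex series implies uniqueness among real ones. ∎

The corresponding horizon in [1] is $h<k/(2\mu r(r_s+1))$.

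### 4.4. Optimality

**Theorem 4.7.** *Let $k=t$, $1/n\le r\le t/e$, and $\varepsilon=\log(t/r)/\log(tn)\le1/100$. Let $S^0$ contain each frequency independently with probability $r/t$. Each of the following holds with probability tending to one as $tn\to\infty$.*

1. *If $\varepsilon t\ge1$, some real series with spectrum in $S$ fails to solve (2.1) when one segment of at most $21\varepsilon t$ time slices is missing.*
2. *If $\varepsilon t\ge1$ and $t$ is a power of two, some nonzero real series with spectrum in $S$ is supported on at most $4\varepsilon t$ time slices.*
3. *If $n_1=\dots=n_p=2$ and $n\ge t$, some nonzero real series with spectrum in $S$ is supported on a fraction at most $C\varepsilon/\log(e/\varepsilon)$ of the sensors.*

*Proof.* See Appendix E.

In parts 2 and 3, deleting the support makes the series indistinguishable from zero. So on the formats of part 3, the convex model is within an absolute constant of every possible method, even one that is told $S$.

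## 5. Conclusion

For typical spectra, the LRTC-TIDT model tolerates a constant fraction of adversarially missing entries at ranks up to any fixed power of the window length below one, provided that $n$ is polynomial in that length. The program is unchanged, so no new algorithm is needed.

The theory has three limitations. First, the constants are not optimized, and $\gamma$ comes from a compactness argument, so we do not certify the particular missing rates used in the experiments of [1]. Second, for general formats a factor $\log(e/\varepsilon)$ separates Theorems 4.4 and 4.7. Third, the converses are proved only for $k=t$.

## Appendix A. Proof of Theorem 3.1

Call a function *$\alpha$-sparse* if its support has measure at most $\alpha$. Put $L=1+\alpha\log(e/\alpha)\log N$. Let $\sigma_s(a)$ be the $\ell_2$ norm of a sequence $a$ after its $s$ largest entries in modulus are deleted.

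The proof has four parts. We cover sparse functions (Lemma A.1), and then sparse perturbations of a subspace (Lemma A.2). We combine the two covers to locate large coefficients (Lemma A.3), and finally iterate over scales.

The first lemma is a form of the $q$-norm perceptron bound [17]. Estimates of this kind also underlie [14] and Chang's lemma [18].

**Lemma A.1.** *Let $0<\alpha'\le1$ and $\lambda>0$. There is a set $\mathcal G$ of at most $(4N+1)^{22\alpha'\log(e/\alpha')/\lambda^2}$ functions such that every $\alpha'$-sparse $v$ with $\|v\|_2\le1$ has some $g\in\mathcal G$ with $\|\hat v-\hat g\|_\infty\le\lambda$.*

*Proof.* Let $q=2\log(e/\alpha')\ge2$, with conjugate exponent $q'$. Hölder's inequality gives $\|v\|_{q'}^2\le(\alpha')^{1-2/q}\le e\alpha'$. The function $\Psi(f)=\frac12\|f\|_q^2$ satisfies the standard smoothness inequality
$$\Psi(f+h)\le\Psi(f)+\operatorname{Re}\langle\nabla\Psi(f),h\rangle+\tfrac{q-1}2\|h\|_q^2,$$
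which follows by differentiating twice and applying Hölder's inequality.

Start with $f=0$. As long as $g=\nabla\Psi(f)$ has $\|\hat v-\hat g\|_\infty>\lambda$, choose $h=\zeta\chi_\xi$ with $\zeta\in\{\pm1,\pm i\}$ and $\operatorname{Re}\langle v-g,h\rangle\ge\lambda/2$. Then replace $f$ by $f+\lambda h/(2q)$.

Each step lowers $\Psi(f)-\operatorname{Re}\langle v,f\rangle$ by at least $\lambda^2/(8q)$. This quantity starts at $0$ and is always at least $-\frac12\|v\|_{q'}^2\ge-e\alpha'/2$. Hence there are at most $4eq\alpha'/\lambda^2$ steps. The final $g$ is determined by the sequence of choices, and each choice has $4N$ possibilities. ∎

In the next lemma, the elements of the subspace may be arbitrarily large on the exceptional set, and that set varies. The bound nevertheless does not depend on $\alpha$ or $N$. The proof uses the leave-one-out identity for leverage scores, as in [19].

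**Lemma A.2.** *Let $V$ be a space of functions of dimension at most $d$, where $d\ge1$. Let $\mathcal U$ consist of all $u$ with $\|u\|_2\le1$ that agree with an element of $V$ outside a set of measure at most $\alpha$. There is $\mathcal N\subset\mathcal U$ with $|\mathcal N|\le e^{Cd}$ such that every $u\in\mathcal U$ has some $w\in\mathcal N$ and some $B\subset G$ with*
$$\mathsf m(B)\le12\alpha,\qquad\|(u-w)1_{B^c}\|_2\le1/16 .\tag{A.1}$$

*Proof.* We show that any finite $\mathcal N\subset\mathcal U$ in which no two distinct elements satisfy (A.1) has size at most $e^{Cd}$. A maximal such set then has the required property. For each $u\in\mathcal N$, fix $f_u\in V$ and a set $M_u$ of measure at most $\alpha$ such that $u=f_u$ off $M_u$.

Let $R=(x_1,\dots,x_m)$ consist of $m=\lceil d/\alpha\rceil$ independent uniform points. With the convention $0/0=0$, put
$$\|f\|_R^2=\sum_i|f(x_i)|^2,\qquad\ell_R(x)=\sup_{f\in V}\frac{|f(x)|^2}{\|f\|_R^2+|f(x)|^2}\in[0,1].$$
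For $m+1$ given points, the $m+1$ leave-one-out values of $\ell$ are the diagonal entries of an orthogonal projection of rank at most $d$. Condition on all points of $R$ lying outside $M_u$. By exchangeability, the expectation of $\int_{M_u^c}\ell_R\,d\mathsf m$ is then at most $d/(m+1)\le\alpha$. The expectation of $\|f_u\|_R^2$ is at most $2m$. By Markov's inequality, with conditional probability at least $1/2$,
$$\int\ell_R\,d\mathsf m\le5\alpha\qquad\text{and}\qquad\|f_u\|_R^2\le8m .\tag{A.2}$$
Thus (A.2) has unconditional probability at least $\frac12(1-\alpha)^m\ge e^{-4d}$. By averaging, one fixed $R$ satisfies (A.2) for all $u$ in a subset $\mathcal N'$ with $|\mathcal N'|\ge e^{-4d}|\mathcal N|$.

Let $B_R=\{\ell_R>1/2\}$, so that $\mathsf m(B_R)\le10\alpha$. For $x\notin B_R$ and $f\in V$, we have $|f(x)|^2\le2\ell_R(x)\|f\|_R^2$. Therefore $f\mapsto f1_{B_R^c}$ is well defined on $V$ modulo the kernel of $\|\cdot\|_R$. As a map from this Hilbert space into $L^2$, it has squared Hilbert–Schmidt norm at most $10\alpha$. The functions $f_u1_{B_R^c}$, $u\in\mathcal N'$, thus lie in an ellipsoid of complex dimension at most $d$ whose semi-axes $\rho_i$ satisfy
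$$\sum_i\rho_i^2\le80\alpha m\le120d .$$

These functions are more than $\eta=1/16$ apart. Otherwise (A.1) would hold with $B=B_R\cup M_u\cup M_w$. The balls of radius $\eta/2$ around them are disjoint and lie in the ellipsoid with semi-axes $(2\rho_i^2+\eta^2/2)^{1/2}$. Comparing volumes in $\mathbb C^d$ and applying the AM–GM inequality gives
$$|\mathcal N'|\le\prod_{i=1}^d\bigl(2+8\rho_i^2/\eta^2\bigr)\le(2+960/\eta^2)^d.\qquad∎$$

**Lemma A.3.** *Let $T\subset\widehat G$, and let $s\ge\max(1,|T|)$ be an integer. There is a family $\mathcal F(T,s)$ of at most $e^{C_1Ls}$ supersets of $T$, each of size at most $|T|+s$, such that every $\alpha$-sparse $z$ has some $T'\in\mathcal F(T,s)$ with*
$$\|\hat z1_{(T')^c}\|_2\le\sigma_s(\hat z)+\tfrac14\|\hat z1_{T^c}\|_2 .$$

*Proof.* Take $\mathcal N$ from Lemma A.2 with $V=\operatorname{span}\{\chi_\xi:\xi\in T\}$ and $d=s$. Take $\mathcal G$ from Lemma A.1 with $\alpha'=12\alpha$ and $\lambda=1/(32\sqrt s)$. For each $(w,g)\in\mathcal N\times\mathcal G$, let $A'$ index the $\min(s,N)$ largest entries of $b=\hat w+2\hat g$, and put $T\cup A'$ into the family. Its size is at most $e^{C_1Ls}$.

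Let $E=\|\hat z1_{T^c}\|_2$. If $E=0$, any member of the family works. Otherwise define $u$ by $\hat u=\hat z1_{T^c}/E$. Off the support of $z$, this function equals $-E^{-1}\sum_{\xi\in T}\hat z(\xi)\chi_\xi\in V$. Hence $u\in\mathcal U$.

Choose $w$ and $B$ as in (A.1), and then choose $g$ for $v=\frac12(u-w)1_B$. Now $\hat u-b$ is the sum of a sequence of $\ell_2$ norm at most $1/16$ and a sequence of $\ell_\infty$ norm at most $1/(16\sqrt s)$. So its $\ell_2$ norm on any $s$ indices is at most $1/8$.

Let $A$ index the $\min(s,N)$ largest entries of $\hat u$. Then
$$\|\hat u1_{A\setminus A'}\|_2\le\|b1_{A\setminus A'}\|_2+\tfrac18\le\|b1_{A'\setminus A}\|_2+\tfrac18\le\|\hat u1_{A'\setminus A}\|_2+\tfrac14 .$$
Including the indices outside $A\cup A'$ on both sides gives $\|\hat u1_{(A')^c}\|_2\le\sigma_s(\hat u)+\frac14$. Multiply by $E$ and use $E\sigma_s(\hat u)\le\sigma_s(\hat z)$. ∎

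*Proof of Theorem 3.1.* Put $s_j=4^j\lceil1/\alpha\rceil$, and define deterministic families by
$$\mathcal T_0=\{\emptyset\},\qquad\mathcal T_{j+1}=\bigcup_{T\in\mathcal T_j}\mathcal F(T,s_j).$$
Members of $\mathcal T_{j+1}$ have size at most $s_0+\dots+s_j\le2s_j$, so the recursion is well defined. Also $|\mathcal T_{j+1}|\le e^{2C_1Ls_j}$.

Let $\vartheta^2=(2C_1+4)L/\beta=(2C_1+4)\theta^2$. Markov's inequality and a union bound give
$$Y(T)\le\vartheta^2s_j\qquad\text{for all }j\ge0\text{ and }T\in\mathcal T_{j+1},\tag{A.3}$$
except with probability $\sum_je^{-2Ls_j}$. This is at most $1/N$, because $Ls_0\ge1+\log N$. Assume (A.3).

Given $z$ and $M$, let $z'=z1_M$ and $\eta=\|z1_{M^c}\|_2$. Applying Lemma A.3 repeatedly to $z'$ gives increasing sets $T_j\in\mathcal T_j$ for which $E_j=\|\widehat{z'}1_{T_j^c}\|_2$ satisfies
$$E_0\le\sqrt\alpha\,\|\hat z\|_1,\qquad E_{j+1}\le\sigma_{s_j}(\hat z)+\eta+\tfrac14E_j .\tag{A.4}$$
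Let $J$ be the least index with $\vartheta^2s_J\ge Y(\widehat G)$, and put $\Sigma=\sum_{j\le J}\sqrt{s_j}E_j$. Apply Cauchy–Schwarz to $\widehat{z'}$ on each $T_{j+1}\setminus T_j$ with $j<J$ and on $T_J^c$, and to $\hat z-\widehat{z'}$ on all of $\widehat G$. This gives
$$\sum_\xi\sqrt{Y(\xi)}\,|\hat z(\xi)|\le\vartheta\Sigma+\sqrt{Y(\widehat G)}\,\eta .\tag{A.5}$$
By (A.4),
$$\Sigma\le\sqrt2\,\|\hat z\|_1+2\sum_{j<J}\sqrt{s_j}\bigl(\sigma_{s_j}(\hat z)+\eta\bigr)+\tfrac12\Sigma .$$

Minimality of $J$ gives $\sum_{j<J}\sqrt{s_j}\le2\sqrt{Y(\widehat G)}/\vartheta$. Let $y_1\ge y_2\ge\cdots$ be the moduli of the entries of $\hat z$, padded with zeros. Then $\sigma_{s_j}(\hat z)\le\sum_{i\ge j}\sqrt{3s_i}\,y_{s_i}$, so
$$\sum_j\sqrt{s_j}\,\sigma_{s_j}(\hat z)\le2\sqrt3\sum_is_iy_{s_i}\le2\sqrt3\cdot\tfrac43\|\hat z\|_1\le5\|\hat z\|_1 .$$
Hence $\Sigma\le23\|\hat z\|_1+8\eta\sqrt{Y(\widehat G)}/\vartheta$. Substituting into (A.5) completes the proof. ∎

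## Appendix B. Proof of Lemma 3.2

Call a locally finite set $X\subset\mathbb R$ *$\kappa$-thin* if
$$\sum_J\frac{|J|^2}{\operatorname{dist}(0,J)^2}\le\kappa$$
for every family of disjoint, bounded, nondegenerate intervals with $\#(X\cap J)\ge\kappa|J|$. A $\kappa$-thin set is $\kappa'$-thin for every $\kappa'\ge\kappa$. The union of two $\kappa$-thin sets is $2\kappa$-thin.

**Step 1: annihilating a thin set.** We claim that there is $\kappa_0>0$ such that every $\kappa_0$-thin set $X$ admits a continuous $F$, supported in $[0,1]$, with
$$\int_0^1|F-1|^2\le12^{-2},\qquad\int_0^1F(y)\mathbf e(\lambda y)\,dy=0\quad(\lambda\in X).\tag{B.1}$$

Suppose not. For each $j\ge1$, choose a $4^{-j}$-thin set $X_j$ that admits no such $F$, and put $X_*=\bigcup_j2^{-j}X_j$. Testing thinness on an interval of length $4^j$ containing $\lambda\in X_j$ gives $|\lambda|\ge4^j$. Thus $X_*$ is locally finite and omits $0$.

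If $\#(X_*\cap J)\ge|J|$, then for some $j$,
$$\#(X_j\cap2^jJ)\ge2^{-j}|J|=4^{-j}|2^jJ| .$$
The ratio $|J|/\operatorname{dist}(0,J)$ is invariant under dilation. So every disjoint family of such intervals has $\sum_J|J|^2/\operatorname{dist}(0,J)^2\le\sum_j4^{-j}$.

By Theorem 2.1, there is a nonzero $\psi\in L^2[-1,1]$ whose transform $\lambda\mapsto\int\psi(y)\mathbf e(\lambda y)\,dy$ vanishes on $X_*$. Divide this entire function by the power of $\lambda$ to which it vanishes at $0$. By the Paley–Wiener theorem, we may therefore assume that $\int\psi=1$. For $j\ge2$, put
$$F_j=\bigl(2^j\psi(2^j\,\cdot)\bigr)*1_{[2^{-j},\,1-2^{-j}]} .$$
This function is continuous and supported in $[0,1]$, and its transform vanishes on $X_j$. It is bounded by $\int|\psi|$ and equals $1$ on $[2^{1-j},1-2^{1-j}]$. For large $j$ it satisfies (B.1) with $X=X_j$, a contradiction.

Set $\gamma=\min(1/40,\kappa_0/320)$.

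**Step 2: small $\Delta$ implies thinness.** Suppose that $\Delta_\Lambda(\nu)\le\gamma$. Lift $\Lambda$ to a $1$-periodic subset of $\mathbb R$, lift $\nu$ to a real number, and define heavy dyadic intervals of $\mathbb R$ as before. We show that $k(\Lambda-\nu)$ is $160\gamma$-thin.

Every maximal heavy arc $I$ has $|I|\le d_I:=\operatorname{dist}(\nu,I)\le1/2$. In particular, the whole circle is not heavy. So every heavy dyadic interval of $\mathbb R$ lies in an integer translate of a maximal heavy arc.

Over the translates of $I$, the inverse squared distances to $\nu$ sum to at most $2\sum_{m\ge0}(d_I+m)^{-2}\le\frac52d_I^{-2}$. The squared lengths of the dyadic subintervals of $I$ sum to $2|I|^2$. Consequently,
$$\sum_{I'\subset\mathbb R\text{ heavy dyadic}}\frac{|I'|^2}{\operatorname{dist}(\nu,I')^2}\le5\sum_I\frac{|I|^2}{d_I^2}\le10\gamma\le\frac14 .\tag{B.2}$$

Now take disjoint intervals $J$ with $\#(\Lambda\cap J)\ge4\gamma k|J|$. Each $J$ meets at most two dyadic intervals with length in $(|J|,2|J|]$. One of these, say $I'$, contains at least half of $\Lambda\cap J$ and is therefore heavy. By (B.2), $\operatorname{dist}(\nu,J)\ge\frac12\operatorname{dist}(\nu,I')$. Each $I'$ is assigned to at most four of the intervals $J$. Hence $\sum_J|J|^2/\operatorname{dist}(\nu,J)^2\le160\gamma$, as required.

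**Step 3: discretization.** The lemma is trivial if $\Delta_\Lambda(\nu)+\Delta_{\Lambda'}(\nu)>\gamma$. Otherwise, by Step 2, the periodic set $X=k((\Lambda\cup\Lambda')-\nu)$ is $\kappa_0$-thin. Take $F$ from (B.1). For $\omega\in\Lambda\cup\Lambda'$, every Fourier coefficient of the continuous function
$$y\mapsto\sum_{j=0}^{k-1}F\Bigl(\frac{j+y}k\Bigr)\mathbf e\bigl((\omega-\nu)(j+y)\bigr),\qquad y\in[0,1],$$
vanishes by (B.1). So the function is identically zero.

By averaging, some $y$ satisfies $\frac1k\sum_j|F((j+y)/k)-1|^2\le12^{-2}$. The vector with entries $k^{-1/2}\overline{F((j+y)/k)}\,\mathbf e(\nu j)$ is then orthogonal to $a_\omega$ for every $\omega\in\Lambda\cup\Lambda'$, and lies within $1/12$ of $a_\nu$. ∎

## Appendix C. Proof of Lemma 3.3

Let $R_j$ select the rows $j,\dots,j+k-1$ modulo $t$. Write $H_l=H(\mathcal Z_l)$ and $B_{j,l}=R_jH_l$. Note that
$$\operatorname{avg}_jR_j^*R_j=(k/t)I .\tag{C.1}$$

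The $u$-th antidiagonal of a $k\times k$ matrix has $k\phi(u)$ entries. Hence $\hat z_j(\nu,l)=\frac1{4k}a_\nu^*B_{j,l}\bar a_\nu$. The singular value decomposition, Cauchy–Schwarz and (2.4) give
$$k\sum_\nu|\hat z_j(\nu,l)|\le\|B_{j,l}\|_* .\tag{C.2}$$

In the other direction, Fourier inversion gives $\phi(u)\mathcal Z_l(j+u)=\sum_\nu\hat z_j(\nu,l)\mathbf e(\nu u)$ for $-k\le u\le3k-2$. Also $\phi(u+k)+\phi(u)+\phi(u-k)=1$ for $0\le u\le2k-2$. Therefore
$$B_{j,l}=k\sum_{\sigma\in\{-1,0,1\}}\sum_\nu\hat z_{j+\sigma k}(\nu,l)\,\mathbf e(-\sigma k\nu)\,a_\nu a_\nu^{\mathsf T}.\tag{C.3}$$

Let $Q_l$ and $P_l$ be the orthogonal projections onto the spans of the $u_\omega$ and of the $\bar a_\omega$, respectively, for $\omega\in S_l\cup S'_l$. By (2.3), $Q_lH((\mathcal M_0)_l)P_l=H((\mathcal M_0)_l)$ and $Q_lH_lP_l^\perp=0$. The pinching inequality $\|A\|_*\ge\|QAP\|_*+\|Q^\perp AP^\perp\|_*$ then yields
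$$\Phi(\mathcal M_0+\mathcal Z)-\Phi(\mathcal M_0)\ge(tk)^{-1/2}\sum_l\bigl(\|H_lP_l^\perp\|_*-\|Q_lH_l\|_*\bigr).\tag{C.4}$$

Put $D=D_S+D_{S'}$. Lemma 3.2 gives $\|a_\nu^{\mathsf T}P_l\|\le\frac1{12}+\sqrt{Y_S(\nu,l)}+\sqrt{Y_{S'}(\nu,l)}$. Use concavity of $A\mapsto\operatorname{tr}A^{1/2}$ with (C.1), and then (C.2) and (C.3), to obtain
$$\begin{aligned}(tk)^{-1/2}\sum_l\|H_lP_l^\perp\|_*&\ge\frac1k\operatorname{avg}_j\sum_l\|B_{j,l}P_l^\perp\|_*\\&\ge\frac1k\operatorname{avg}_j\sum_l\bigl(\|B_{j,l}\|_*-\|B_{j,l}P_l\|_*\bigr)\ge W-3\Bigl(\frac W{12}+D\Bigr).\end{aligned}$$

Next, $H_l=\frac tk\operatorname{avg}_jR_j^*B_{j,l}$ by (C.1), and
$$\|Q_lR_j^*a_\nu\|^2=\frac kt\sum_{\omega\in S_l\cup S_l'}|\langle a_\nu,a_\omega\rangle|^2 .$$
So (C.3) gives $(tk)^{-1/2}\sum_l\|Q_lH_l\|_*\le3D$. Inserting both estimates into (C.4) proves the first assertion.

The second assertion follows from $|\mathcal Z(j+k-1,x)|\le\|\hat z_j\|_1$. For the third, (C.1) and (C.3) give $\sum_l\|H_l\|_*\le3tW$, and $\|\mathcal Z\|_F^2=\frac nk\sum_l\|H_l\|_F^2$. ∎

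## Appendix D. Proofs of Lemma 4.3 and Theorem 4.5

### D.1. Proof of Lemma 4.3

A dyadic arc of length at most $1/(\gamma k)$ that meets $S_l$ is heavy. Hence every maximal heavy arc has length at least $1/k$. Fix $A\subset\widehat G_k$. For a dyadic arc $I$ in channel $l$ with $|I|\ge1/k$, put
$$v_I=\sum_{\nu:(\nu,l)\in A}\frac{|I|^2}{|I|^2+\operatorname{dist}(\nu,I)^2}.$$
Comparison with an integral, and summation over the arcs of one length $\ell$ in all channels, give
$$v_I\le4k(1+\pi)|I|+2\le20k|I|,\qquad\sum_{|I|=\ell}v_I\le|A|\Bigl(1+2\sum_{m\ge0}\frac1{1+m^2}\Bigr)\le6|A|.\tag{D.1}$$
Maximal heavy arcs are disjoint, so their total length is at most $|S|/(\gamma k)$. With (2.4) and (D.1), this gives $Y_S(\widehat G_k)\le(4+20/\gamma^2)|S|$.

Now let $S$ be random. For $w\ge0$ on $\Xi$, expand $\prod_{\xi\in S^0}\bigl(1+(e^{w_\xi+w_{-\xi}}-1)\bigr)$ and apply Definition 4.2. Since $e^{w+w'}\le(e^{2w}+e^{2w'})/2$, we get
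$$\mathbb E\exp\sum_{\xi\in S}w_\xi\le\exp\Bigl(\frac rt\sum_{\xi\in\Xi}(e^{2w_\xi}-1)\Bigr).\tag{D.2}$$
Put $b=\log(k/r)$, and write (3.1) as $Y_S=Y'+\gamma^{-1}Y''$.

For $Y'$, take $w_{(\omega,l)}=\frac b8\sum_{\nu:(\nu,l)\in A}|\langle a_\nu,a_\omega\rangle|^2$. By (2.4), $w_\xi\le b/2$ and $\sum_\xi w_\xi=bt|A|/(8k)$. Convexity gives $e^{2w_\xi}-1\le(2w_\xi/b)e^b$. So (D.2) yields
$$\mathbb E\,e^{bY'(A)/8}\le e^{|A|/4}.\tag{D.3}$$

For $Y''$, consider a family of dyadic arcs, disjoint within each channel, each of length at least $1/k$, and of total length $\ell$. They contain at most $2t\ell$ points of $\Xi$. Put $\beta'=\gamma b/160$, and apply (D.2) with $w=b/2$ on these points. Since $\gamma b\ge8$, the probability that all the arcs are heavy is at most
$$\exp(2k\ell-\gamma bk\ell/2)\le\exp(-40\beta'k\ell).$$
Expanding $e^{\beta'Y''(A)}=\prod_{I\text{ maximal heavy}}\bigl(1+(e^{\beta'v_I}-1)\bigr)$ and using (D.1) therefore gives
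$$\log\mathbb E\,e^{\beta'Y''(A)}\le\sum_{|I|\ge1/k}e^{-40\beta'k|I|}(e^{\beta'v_I}-1)\le\sum_I\beta'v_Ie^{-20\beta'k|I|}\le\sum_I\frac{v_I}{20k|I|}\le|A| .\tag{D.4}$$
We have $2\beta\le b/8$ and $2\beta/\gamma=\beta'$. The lemma follows from (D.3), (D.4) and Cauchy–Schwarz. ∎

### D.2. Proof of Theorem 4.5

Apply Theorem 3.1 on $G_k$, with $Y=Y_S$, with $\beta$ from Lemma 4.3, and with $\alpha=c\varepsilon/\log(e/\varepsilon)$. For small $c$, the hypotheses of both results hold and $\log(4kn)\le2\log(kn)$. Moreover, $\alpha\log(e/\alpha)\le c(2+\log(1/c))\varepsilon$. Hence
$$\theta^2\le\frac{320}{\gamma^2}\Bigl(\frac1{\log(1/c)}+2c\bigl(2+\log(1/c)\bigr)\Bigr),$$
which tends to zero with $c$. The event in Theorem 3.1 depends only on $S$ and has probability at least $1-1/(kn)$. Assume that it holds.

Let $\mathcal Z=\mathcal M^\sharp-\mathcal M$, so that $\|\mathcal P_\Omega(\mathcal Z)\|_F\le2\delta$. Put
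$$M_j=\{(u,x):0\le u<2k,\ (j+u,x)\notin\Omega\},\qquad\eta_j=\|z_j1_{M_j^c}\|_2 .$$
Then $\mathsf m(M_j)\le\alpha_k(\Omega)\le\alpha$. Since $\sum_u\phi(u)^2\le k$, we also have $\operatorname{avg}_j\eta_j^2\le\delta^2/(tn)$. Averaging Theorem 3.1 over $j$ gives
$$D_S\le C\theta W+C\sqrt{|S|/(tn)}\,\delta .$$
For $S'$, use Cauchy–Schwarz, Lemma 4.3 and $\|z_j\|_2\le\sqrt{\alpha_k(\Omega)}\,\|\hat z_j\|_1+\eta_j$. This gives
$$D_{S'}\le C\sqrt c\,W+C\sqrt{|S'|/(tn)}\,\delta .$$

Choose $c$ so small that the two coefficients of $W$ sum to at most $1/24$. Lemma 3.3 then gives
$$\Phi(\mathcal M_0+\mathcal Z)\ge\Phi(\mathcal M_0)+\tfrac12W-C\sqrt{(|S|+|S'|)/(tn)}\,\delta .$$
On the other hand, $\mathcal M$ is feasible, so
$$\Phi(\mathcal M_0+\mathcal Z)\le\Phi(\mathcal M^\sharp)+\Phi(\mathcal R)\le\Phi(\mathcal M)+\Phi(\mathcal R)\le\Phi(\mathcal M_0)+2\Phi(\mathcal R).$$
Thus $W\le4\Phi(\mathcal R)+C\sqrt{(|S|+|S'|)/(tn)}\,\delta$. The last two assertions of Lemma 3.3 complete the proof. ∎

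## Appendix E. Proof of Theorem 4.7

Let $N=tn$. Each frequency lies in $S^0$ with probability $\pi_0=N^{-\varepsilon}$, and $1/\varepsilon\le\log N$. Suppose that $q\le1/(2\varepsilon)$ and that we are given at least $N/(2q)$ disjoint sets of $q$ frequencies. Each lies in $S^0$ with probability at least $N^{-1/2}$, independently of the others. So one of them lies in $S^0$ with probability at least $1-\exp(-\sqrt N/\log N)$.

**Part 1.** Take $q=\lfloor1/(2\varepsilon)\rfloor\le t$, and apply this observation to runs of $q$ consecutive temporal frequencies within a channel. We obtain $(\omega_0+j/t,l_0)\in S^0$ for all $|j|\le m$, where $m=\lfloor(q-1)/2\rfloor\ge1/(5\varepsilon)$.

Let $h=\lceil2t/m\rceil$, and let $f(\tau)=(1-|\tau|/h)_+$ on $\mathbb Z_t$. Its support is a segment of length $2h-1\le21\varepsilon t$. Its Fourier coefficients are nonnegative and sum to $1$, and they are at most $t/(4hj^2)$ for $0<|j|\le t/2$. Those with $|j|>m$ therefore sum to at most $t/(2hm)\le1/4$.

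It follows that
$$\mathcal Z(\tau,x)=f(\tau)\operatorname{Re}\bigl(\mathbf e(\omega_0\tau)\chi_{l_0}(x)\bigr)$$
has nonnegative Fourier coefficients of total mass $1$, of which at least $3/4$ lies on $S$. Let $\widehat{\mathcal M}=\widehat{\mathcal Z}1_S$. The series $\mathcal M$ is real because $S$ is symmetric. When the support of $f$ is missing, $\mathcal M-\mathcal Z$ is feasible, and
$$\Phi(\mathcal M-\mathcal Z)\le\tfrac14<\tfrac34\le\Phi(\mathcal M).$$

**Part 2.** This is the Dirac comb obstruction of [2, 12]. Let $q$ be the largest power of two not exceeding $1/(2\varepsilon)$. Apply the observation to the $N/q$ cosets $\{(\omega_0+j/q,l_0):0\le j<q\}$. For a coset contained in $S^0$, the series $1_{\{q\mid\tau\}}\operatorname{Re}(\mathbf e(\omega_0\tau)\chi_{l_0}(x))$ is nonzero and has spectrum in $S$. It is supported on $t/q\le4\varepsilon t$ time slices.

**Part 3.** We use the subspace obstruction of Błasiok, Lopatto, Luh, Marcinek and Rao [20], in affine form. Here $\widehat\Gamma=\mathbb F_2^p$ and $\pi_0\ge2^{-2p\varepsilon}$. Let $d$ be the largest integer with $2^d/(d+1)\le1/(8\varepsilon)$. Then
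$$2^{-d}\le\frac{C\varepsilon}{\log(e/\varepsilon)},\qquad d=O(\log p),\qquad\pi_0^{-2^i}\le2^{p(i+1)/4}\quad(0\le i\le d).$$

Let $X$ count the $d$-dimensional affine subspaces contained in $\{l:(0,l)\in S^0\}$. Let $F,F'$ be independent uniform affine subspaces of that dimension. The subspace $F$ contains at most $2^{d(i+1)}$ affinely independent $(i+1)$-tuples, and $F'$ contains a given such tuple with probability at most $2^{(d-p)(i+1)}$. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,\pi_0^{-|F\cap F'|}\le1+\sum_{i=0}^d2^{(2d-3p/4)(i+1)}=1+o(1).$$
By Chebyshev's inequality, $X>0$ with probability tending to one. For a subspace $F$ counted by $X$, the series $\sum_{l\in F}\chi_l(x)$ is real and nonzero, and has spectrum in $S$. It is supported on a fraction $2^{-d}$ of the sensors. ∎
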